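# Differentially Private SGD without Forward Mode: Nearly Optimal Noise from $q$ Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD-JL of Bu et al. [BGK+21] trains any network privately using one backward pass and a few forward-mode derivatives per step. We determine the cost of removing forward mode.

Consider a model with $d$ parameters and a batch of $B$ examples that is used in each of $T$ steps. In each step, an algorithm may backpropagate $q$ adaptively weighted sums of the losses. It must be private for every network, and accurate whenever all gradients have norm at most one. For constant $\varepsilon\le 1$, polynomially small $\delta$, and $q\ge\mathrm{polylog}(1/\delta)$, we show that the least possible noise variance per coordinate is
$$T+\frac{B}{q\sqrt{\min\{q,d\}}},$$
up to powers of $\log(1/\delta)$. Thus, for $d\ge B$, matching the noise of DP-SGD takes $\tilde\Theta(1+(B/T)^{2/3})$ backward passes per step, while $O(\log(1/\delta))$ JL projections suffice. The upper bound comes from a new algorithm that improves polynomially on microbatching.

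## 1 Introduction

Neural networks can reveal the examples on which they were trained. Differential privacy is the standard way to limit this leakage.

**Definition 1.1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for every event $E$ and all $x,x'$ that differ in one example.

DP-SGD [ACG+16] clips each per-sample gradient and adds noise to the sum. Backpropagation, however, returns only a weighted sum of these gradients. There are three main ways to handle this mismatch.

- **Opening the network.** Per-sample norms can be computed [LTLH22, KM23] or estimated [UAG+26] from the internal quantities of each layer. This requires access to the layers.
- **Forward mode.** DP-SGD-JL [BGK+21] estimates all the norms from a few Jacobian-vector products (`jvp`). The network stays a black box, but it must support a second kind of differentiation.
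- **Backpropagation alone.** One can use $q$ vector-Jacobian products (`vjp`) to clip $q$ microbatch gradients [MAE+18], or the gradients of $q$ sampled examples. One can also feed $q$ random microbatches to a user-level mean estimator [LSA+21].

Table 1 compares the black-box methods. Those that use only backpropagation add far more noise than DP-SGD-JL. We ask whether a better choice of weights could close this gap and make forward mode unnecessary.

| Method | Derivatives per step | Noise variance |
|---|---|---|
| Exact clipping | $B$ `vjp` | $T$ |
| DP-SGD-JL | $O(\log\frac1\delta)$ `jvp`, one `vjp` | $T$ |
| Microbatching | $q$ `vjp` | $TB^2/q^2$ |
| Exact clipping of a sample | $q$ `vjp` | $T+B^2/q^2$ |
| Microbatches as users | $q$ `vjp` | $TB/q$ |
| **This paper: upper and lower bound** | $q$ `vjp` | $T+B/q^{3/2}$ |

*Table 1: Variance per coordinate of the released gradient sum, for constant $\varepsilon$ and $\mathrm{polylog}(1/\delta)\le q\le\min\{B,d\}$. Logarithms are omitted. The first five rows follow from standard composition and subsampling bounds.*

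Earlier oracle lower bounds for privacy concern other models. Menart and Nikolov [MN25] count gradients of individual examples, whereas one `vjp` can involve the whole batch. Steinke and Steinke [SS25] evaluate an arbitrary statistic on subsets of the data, with no linear structure.

### 1.1 Our Contributions and Techniques

Throughout, $\varepsilon\in(0,1]$ is fixed, and $c,C$ denote positive constants that depend at most on $\varepsilon$. For a sufficiently small constant $c_0$, we assume
$$0<\delta\le c_0(BdT)^{-2},\qquad\text{and we write }L=\ln(1/\delta).$$
Tildes hide powers of $L$. Section 2.1 defines the model and the noise level $\sigma$. Let
$$\Psi=\frac{B}{q\sqrt{\min\{q,d\}}}.$$

- **Lower bound.** Every algorithm with $q\ge L$ backward passes per step has $\sigma^2\ge c(T+\Psi/L^{5/2})$ (Theorem 4.1). The algorithm may use adaptive real weights and unlimited computation.
- **Matching algorithm.** For $q\ge CL^{14}$, our algorithm DP-SGD-Audit has $\sigma^2\le C(L^6T+L^{13}\Psi)$ (Theorem 3.1). The two terms add, so the cost of lacking forward mode does not compound across steps.
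- **The number of passes.** It follows that $\sigma^2=\tilde O(T)$ takes $\tilde\Theta\big(1+(B/T)^{2/3}+B/(T\sqrt d)\big)$ backward passes per step.
- **Optimization.** In high dimension, the obstruction remains when the only goal is to minimize a sum of linear losses (Theorem 4.2).

For the lower bound, we place the gradients in a random subspace of dimension about $100q$. We then give one example a large component outside that subspace. This changes the Gram matrix of the answers by a rank-one term, which Wishart fluctuations conceal even from adaptive queries. An algorithm that cannot see the component must protect every direction in which it might point.

The algorithm shapes its noise like the second moment of the gradients. An example then threatens privacy only through its ridge leverage score, and backpropagation can test these scores. Random audits exclude each example at a rate at least proportional to its score, unless that score is very small. This bounds its total influence over the run.

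**Sources of ideas.** Covariance-shaped noise and its control through leverage come from [BGS+21, BHS23]. Computing leverage in subsamples follows [CLM+15]. Our overlapping groups are related to the covering designs of [SS25]. The halting rule draws on propose-test-release [DL09] and target charging [CL23], and excluding examples over time resembles individual privacy filters [FZ21]. One-sided matrix queries were studied in [SWYZ19], and Wishart instances appear in [BHSW20]. Gaucher et al. [GLS+26] use a hidden subspace to force isotropic noise when samples, rather than queries, are scarce.

**Scope.** We count passes, and do not optimize arithmetic, memory, or the dependence on $\varepsilon$. The algorithm shows that the lower bound is nearly tight, but its logarithmic factors are too large for practice. It promises accuracy only for bounded gradients and may halt on other inputs. The lower bound needs only this weak promise, so it also applies to algorithms that approximate the clipped sum.

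## 2 DP-SGD-Audit Algorithm

### 2.1 Vector-Jacobian products (`vjp`)

At step $t$, example $x_i$ has a gradient $g_{t,i}\in\mathbb R^d$. A *network* is any rule that determines $g_{t,i}$ from $x_i$ and the earlier outputs $y_1,\dots,y_{t-1}$. Let $G_t\in\mathbb R^{B\times d}$ have these gradients as its rows. We call a matrix *bounded* if each row has norm at most one.

**Definition 2.1.** A *$q$-pass algorithm* makes at most $q$ adaptive queries $u\mapsto G_t^\top u$ in step $t$, and then releases $y_t\in\mathbb R^d$. It has no other access to the data and may keep secret state.

It is *private* if $(y_1,\dots,y_T)$ is $(\varepsilon,\delta)$-DP for every network. It has *noise level* $\sigma$ if, for every network and batch whose matrices are always bounded, and for every $t$,
$$\mathbb E\|y_t-G_t^\top\mathbf 1\|^2\le\sigma^2d,\qquad \big\|\mathbb E[y_t-G_t^\top\mathbf 1]\big\|\le B/10.$$

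The bias condition is automatic when $\sigma\sqrt d\le B/10$. Otherwise, it rules out always answering zero. The "double `vjp`" construction discussed in [BGK+21] differentiates through the backward pass itself, so it counts here as forward mode.

For comparison, $CL$ JL projections estimate all $BT$ norms within a factor of two, except with probability $\delta^2$. Hence DP-SGD-JL with clipping norm $2$ achieves $\sigma^2=O(TL)$.

### 2.2 Algorithm

Within one step, for $i\in A\subseteq[B]$ and $\mu>0$, define
$$\Sigma(A,\mu)=\mu I+\sum_{j\in A}g_jg_j^\top,\qquad \ell_i(A,\mu)=g_i^\top\Sigma(A,\mu)^{-1}g_i.$$
The *leverage* $\ell_i(A,\mu)$ can only decrease as $A$ grows, and it is at most $\|g_i\|^2/\mu$.

We first arrange the examples in overlapping groups. Set
$$\beta=\delta^3,\quad D=\lceil L\rceil,\quad \gamma=\frac{\varepsilon}{20L},\quad k=5\lceil 6L/\gamma\rceil+5,\quad K=\frac{Dk}{5}.$$
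Thus $k=\Theta(L^2)$ and $K=\Theta(L^3)$. Our assumption on $\delta$ gives $\log_2(BT)+2\le L$.

**Proposition 2.1.** There are $8K$ groups such that each example belongs to between $1$ and $D$ of them, and deleting at most $K$ groups leaves fewer than $k$ examples without a group.

*Proof.* Let each example choose $D$ groups independently and uniformly. The probability that some $K$ groups contain all the choices of some $k$ examples is at most $2^{8K}B^k8^{-Dk}\le2^{8K-2Dk}<1$. ∎

Fix such groups. For sufficiently large constants $C_1,C_2$, set
$$n=\Big\lfloor\frac{q-1}{24KD}\Big\rfloor,\quad h=\min\Big\{d,\frac n{C_1}\Big\},\quad \tau=\frac{C_1L\sqrt h}{n},\quad \lambda=\frac Bh+\frac{2T}{\tau},\quad s^2=C_2\tau L^6.$$
Assume $q\ge C_3L^{14}$, so that $n=\Theta(q/L^4)$. By taking $C_3$ large, we ensure that $n\ge C_1L$ and that $\tau L^4$ is below any desired constant.

> **Algorithm 1: Test$(A,\mu)$**
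>
> 1. For $r\in\{0,1,2\}$ and $j\in[n]$, draw an independent standard Gaussian vector $u^r_j$ supported on $A$, and query $v^r_j=G^\top u^r_j$.
> 2. Reject if $\frac1n\sum_j\|v_j^0\|^2>6h\mu$.
> 3. Set $\hat\Sigma=\mu I+\frac1n\sum_jv^0_j(v^0_j)^\top$. For $i\in A$ and $r\in\{1,2\}$, set $\hat g^r_i=\sum_ju^r_{ji}v^r_j\big/\sum_j(u^r_{ji})^2$.
> 4. Reject if $(\hat g_i^1)^\top\hat\Sigma^{-1}\hat g_i^2>4\tau$ for some $i\in A$. Otherwise accept.

> **Algorithm 2: DP-SGD-Audit**
>
> Initially no group is flagged. For $t=1,\dots,T$:
>
> 1. **Audit.** For each unflagged group and each $\pi\in\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$, form $A$ by keeping each member independently with probability $\pi$. If Test$(A,\pi\lambda)$ rejects, flag the group permanently.
> 2. **Halt.** Let $f_t$ be the number of flagged groups, and let $o_t=\beta e^{\gamma f_t/D}$. With probability $o_t/(1+o_t)$, halt and output zero in this and all later steps.
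> 3. **Release.** Let $S_t$ be the union of the unflagged groups. Draw $u_i\sim\mathcal N(1,s^2)$ independently for $i\in S_t$, and set $u_i=0$ otherwise. Output $y_t=G_t^\top u+\mathcal N(0,s^2\lambda I)$.

Each step uses at most $3n\cdot8K\cdot D+1\le q$ queries. Its release has distribution
$$\mathcal N\Big(\sum_{i\in S_t}g_{t,i},\ s^2\,\Sigma(S_t,\lambda)\Big).$$

## 3 Privacy Analysis

### 3.1 Preliminaries

**Proposition 3.1 (Gaussian concentration).** Let $v_1,\dots,v_n\sim\mathcal N(0,P)$ be independent, and let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$.

(a) [KL17] $\big\|\frac1n\sum_jv_jv_j^\top-P\big\|\le C(\sqrt{\|P\|\varrho}+\varrho)$, where $\varrho=(\operatorname{tr}P+x\|P\|)/n$.

(b) [LM00] $\big|\frac1n\sum_j\|v_j\|^2-\operatorname{tr}P\big|\le2\sqrt{x\|P\|\operatorname{tr}P/n}+2x\|P\|/n$.

**Proposition 3.2 (Survival).** Suppose that a process, if still alive, dies at step $t$ with conditional probability at least $p_t$, where $p_t\ge0$ is determined beforehand. Except with probability $\beta$, the sum of $p_t$ over the steps that it survives is at most $3L$.

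*Proof.* The process $\mathbb 1\{\text{alive after step }t\}\exp(\sum_{j\le t}p_j)$ is a nonnegative supermartingale. It exceeds $e^{3L}=1/\beta$ with probability at most $\beta$. ∎

The next lemma compares the releases made from two similar lists of gradients.

**Lemma 3.1.** Consider two lists of vectors that consist of a common part and at most $4k$ extra vectors in total. Let their sums be $m,m'$, and let their second-moment matrices with ridge $\lambda$ be $\Sigma,\Sigma'$. Suppose that the leverages of the extra vectors, each computed in its own list, sum to $b\le\frac12$.

At $m+s\Sigma^{1/2}z$, the log density ratio of $\mathcal N(m,s^2\Sigma)$ to $\mathcal N(m',s^2\Sigma')$ is at most
$$b+4kb/s^2+\langle\phi,z\rangle+\tfrac12z^\top Nz.$$
Here $\phi,N$ do not depend on $z$, and $\|\phi\|^2\le16kb/s^2$, $N\succeq0$, $\operatorname{tr}N\le2b$.

*Proof.* Write $\Sigma=\Sigma_0+E$ and $\Sigma'=\Sigma_0+E'$, where $\Sigma_0$ contains the ridge and the common part. Since $\operatorname{tr}(\Sigma^{-1}E)\le\frac12$, we have $\Sigma_0\succeq\Sigma/2$. Likewise $\Sigma_0\succeq\Sigma'/2$. Hence $\operatorname{tr}(\Sigma_0^{-1}(E+E'))\le2b$.

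Put $F=\Sigma'^{-1/2}\Sigma^{1/2}$ and $\Delta=\Sigma'^{-1/2}(m-m')/s$. The log ratio equals
$$\tfrac12\|Fz+\Delta\|^2-\tfrac12\|z\|^2+\tfrac12\ln(\det\Sigma'/\det\Sigma).$$
The last term is at most $\frac12\operatorname{tr}(\Sigma_0^{-1}E')\le b$. By Cauchy–Schwarz, $\|\Delta\|^2\le8kb/s^2$.

Let $N=\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}-I$. Then $N\succeq0$, $\operatorname{tr}N\le2b$, and $F^\top F\preceq I+N\preceq2I$. Expand the square and take $\phi=F^\top\Delta$. ∎

### 3.2 Analysis of the audit

**Lemma 3.2.** Test$(A,\mu)$ has the following properties.

(a) If $\sum_{i\in A}\|g_i\|^2\le3h\mu$ and each $\|g_i\|^2\le\tau\mu$, it accepts with probability at least $1-\beta$.

(b) If some $\ell_i(A,\mu)>20\tau$, it rejects with probability at least $1-\beta$.

*Proof.* We use concentration bounds with $x=5L$. Their total failure probability, over all $i$, is at most $\beta$.

By Proposition 3.1(b), the statistic in line 2 is within a factor of two of $\sum_{i\in A}\|g_i\|^2$. So line 2 passes in case (a), and it rejects if this sum exceeds $12h\mu$. Assume from now on that the sum is at most $12h\mu$.

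Write $\Sigma=\Sigma(A,\mu)$ and $\ell_i=\ell_i(A,\mu)$. The vectors $\Sigma^{-1/2}v_j^0$ have covariance of norm at most $1$ and trace at most $12h$. Proposition 3.1(a) gives $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$.

Fix $i$. Condition on $\hat\Sigma$ and on the coordinates $u^r_{ji}$ for $r=1,2$. We may assume that $\sum_j(u^r_{ji})^2\ge n/2$ for both values of $r$. Then
$$\hat\Sigma^{-1/2}\hat g_i^r=a+\zeta_r,\qquad a=\hat\Sigma^{-1/2}g_i,\qquad \ell_i/2\le\|a\|^2\le2\ell_i.$$
The vectors $\zeta_1,\zeta_2$ are independent centered Gaussians. Their covariances have norm at most $4/n$ and trace at most $48h/n$. Gaussian tails and Proposition 3.1(b) give
$$|\langle a,\zeta_1+\zeta_2\rangle|\le C\|a\|\sqrt{L/n}\le\tfrac12\|a\|^2+CL/n,$$
$$|\langle\zeta_1,\zeta_2\rangle|\le C\|\zeta_1\|\sqrt{L/n}\le C\sqrt{L(h+L)}/n.$$
For large $C_1$, the statistic in line 4 therefore lies in $[\ell_i/4-\tau,\ 3\ell_i+\tau]$. Both claims follow. ∎

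**Lemma 3.3.** Fix a group $\Gamma$ and $i\in\Gamma$. Suppose that the gradients of each step are determined before that step's audit coins are drawn. Except with probability $(T+1)\beta$, the sum of $\ell_i(\Gamma,\lambda)$ over all steps after which $\Gamma$ is unflagged is at most $2500\tau L$.

*Proof.* Consider one step, and write $\ell=\ell_i(\Gamma,\lambda)$. If $\ell>100\tau$, the test with $\pi=1$ flags the group except with probability $\beta$. Steps with $\ell<100\tau/T$ contribute at most $100\tau$ in total.

In the remaining case, the audit uses a value $\pi$ with $\ell/(200\tau)\le\pi\le\ell/(100\tau)$. Let $v=\Sigma(\Gamma,\lambda)^{-1}g_i$. Given $i\in A$,
$$v^\top\Sigma(A,\pi\lambda)v=\ell^2+Z,\qquad Z\ge0,\qquad \mathbb EZ=\pi(\ell-\ell^2).$$
With conditional probability at least $\frac12$, we have $Z\le2\pi\ell$. Cauchy–Schwarz then gives
$$\ell_i(A,\pi\lambda)\ge\frac{\langle g_i,v\rangle^2}{v^\top\Sigma(A,\pi\lambda)v}\ge\frac{\ell}{\ell+2\pi}\ge\frac{100\tau}{100\tau+2}>20\tau.$$
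So the group is flagged with probability at least $\pi/4\ge\ell/(800\tau)$. By Proposition 3.2, such steps contribute at most $2400\tau L$, except with probability $\beta$. ∎

### 3.3 Proof of privacy and accuracy for Algorithm 2

**Theorem 3.1.** Let $\delta\le c_0(BdT)^{-2}$ and $q\ge C_3L^{14}$. DP-SGD-Audit is a private $q$-pass algorithm whose noise level satisfies $\sigma^2\le C(L^6T+L^{13}\Psi)$.

*Proof.* Let $x,x'$ differ in example $1$. We add the audit coins and the halting time to the final transcript. Given these coins and the earlier outputs, the batch determines $G_t,f_t,S_t$. Primes denote the values that $x'$ determines from the same coins and outputs.

Draw the transcript from the run on $x$. It suffices to show that its log likelihood ratio against the run on $x'$ is at most $\varepsilon$, except with probability $\delta$.

**Halting decisions.** Groups that omit example $1$ behave identically under $x$ and $x'$, so $|f_t-f_t'|\le D$. Let $p_t=o_t/(1+o_t)$. A decision to halt contributes at most $\gamma$ to the log ratio. A decision to continue contributes
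$$\ln\frac{1+o'_t}{1+o_t}\le(e^\gamma-1)p_t\le2\gamma p_t.$$
By Proposition 3.2, the total is at most $\gamma+6\gamma L\le\varepsilon/2$, except with probability $\beta$.

If $f_t>K-D$, then $o_t\ge1/\beta$. So, except with probability $T\beta$, every step that reaches line 3 has $f_t,f'_t\le K$.

**Total leverage of the differences.** Let
$$J_t=\{1\}\cup([B]\setminus S_t)\cup([B]\setminus S'_t).$$
These sets increase with $t$. By Proposition 2.1, $|J_t|\le2k$ whenever $f_t,f_t'\le K$. The two lists of gradients agree outside $J_t$. Define
$$b_t=\sum_{i\in J_t\cap S_t}\ell_i(S_t,\lambda)+\sum_{i\in J_t\cap S'_t}\ell'_i(S'_t,\lambda).$$

If $i\in S_t$, some group containing $i$ has been unflagged throughout steps $1,\dots,t$. That group is contained in each of $S_1,\dots,S_t$. Thus the leverage of $i$ in the group bounds its leverage in these sets.

The audit coins of step $t$ are independent of the earlier outputs, so Lemma 3.3 applies to both the primed and the unprimed gradients. Except with probability $2BD(T+1)\beta$ more, the sum over all releases satisfies
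$$\sum_tb_t\le\bar b:=10^4k\tau L.$$
Here $\bar bL=O(\tau L^4)$ is as small a constant as we wish.

**Releases.** Apply Lemma 3.1 at each step, obtaining $\phi_t,N_t$ and a fresh standard Gaussian $z_t$. Stop the sums below before the first step at which $|J_t|\le2k$ or $\sum_{j\le t}b_j\le\bar b$ fails. Both conditions are determined before $z_t$ is drawn. Conditionally on the past,
$$\mathbb Ee^{\theta\langle\phi_t,z_t\rangle}=e^{\theta^2\|\phi_t\|^2/2},\qquad \mathbb Ee^{z_t^\top N_tz_t/(8\bar b)}\le e^{\operatorname{tr}N_t/(4\bar b)}.$$
The second bound uses $\|N_t\|\le2\bar b$. By Markov's inequality, except with probability $2\beta$, the releases contribute at most
$$C\Big(\bar bL+\frac{k\bar b}{s^2}+\sqrt{\frac{k\bar bL}{s^2}}\Big).$$
Since $k\bar bL/s^2=O(1/C_2)$, this is at most $\varepsilon/2$ for large $C_2,C_3$. The failure probabilities sum to less than $\delta$. This proves privacy.

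**Accuracy.** Suppose that the matrices are bounded. Each tested set has $|A|\le2\pi B+CL$, except with probability $\beta$. Its ridge satisfies $\mu=\pi\lambda\ge\max\{\pi B/h,\,1/\tau\}$. Hence $|A|\le3h\mu$ and $1\le\tau\mu$, and Lemma 3.2(a) applies.

By a union bound, the probability of any flag or halt is at most $CTL^4\beta\le\delta^2$. Omitted gradients sum to a vector of norm at most $B$, so the bias is at most $B\delta^2$. Since $\lambda\ge B/d$, the mean squared error is at most
$$s^2(B+d\lambda)+B^2\delta^2\le(2s^2\lambda+1)d.$$
Finally, $s^2\lambda=C_2L^6\big(2T+C_1LB/(n\sqrt h)\big)$, and $n\sqrt h\ge c\,q\sqrt{\min\{q,d\}}/L^6$. ∎

## 4 Lower Bound

The term $\Psi$ is already forced by the first step. We therefore study a $(1,\delta)$-DP algorithm that makes $q\le B$ queries to one matrix $G$ and outputs $y$. Every $G$ arises from linear losses.

### 4.1 Preliminaries on adaptive queries

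By orthogonalizing and padding, we may assume that the queries are the $q$ orthonormal rows of a matrix $U$. The answers form $Y=UG$. The algorithm's *view* consists of its coins and $Y$. Write
$$a_i=\|Ue_i\|^2,\qquad\text{so that}\quad\sum_ia_i=q.$$

**Proposition 4.1.** Let $G$ be random, and suppose that $UG$ has a density for each fixed $U$. The density of the answers given the coins, and conditional laws given the view, may be computed as if the realized $U$ had been fixed in advance.

*Proof.* Each query is a function of the coins and the earlier answers, so conditioning on it adds no information. Induct on the queries and multiply the conditional densities. ∎

We also use the following standard consequence of orthogonality. Suppose that the answers depend on an independent standard Gaussian matrix $X$ only through $UX$. Then each new row of $UX$ is standard Gaussian and independent of the past.

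### 4.2 High dimension

Assume $L\le q\le B$ and $d\ge300q$. Let $m=100q$ and $0<\eta\le\frac12$. Draw a standard Gaussian $X\in\mathbb R^{B\times m}$. Independently, draw a uniformly random orthonormal family consisting of $r_0$, $r_*$, and the rows of $R\in\mathbb R^{m\times d}$. Define
$$G^0=\eta\,\mathbf 1r_0^\top+\frac{XR}{2\sqrt m},\qquad G^1=G^0+\kappa\,e_ir_*^\top.$$
These matrices differ in one row. Write $\Pr_0$ and $\Pr_1$ for the two experiments.

Let $\mathcal B$ be the event that every row of $X$ has squared norm at most $3m$. On this event $G^0$ is bounded, and $\Pr[\mathcal B^c]\le Be^{-m/3}\le\delta$.

**Lemma 4.1.** Fix $i$ and $a>0$, and set $\kappa^2=1/(4a\sqrt{mL})$. Every event $E$ determined by the view satisfies
$$\Pr\nolimits_0[E,\ a_i\le a]\le e^3\Pr\nolimits_1[E]+\delta.$$

*Proof.* Define
$$A=4m\big(YY^\top-\eta^2U\mathbf 1\mathbf 1^\top U^\top\big),\qquad p=2\kappa\sqrt m\,Ue_i.$$
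With $Z=UX$, we have $A=ZZ^\top$ under $\Pr_0$ and $A=ZZ^\top+pp^\top$ under $\Pr_1$.

Let $f_j$ be the $j\times j$ Wishart density with $m$ degrees of freedom. On positive definite matrices, $f_q(A)\propto(\det A)^{\nu/2}e^{-\operatorname{tr}A/2}$, where $\nu=m-q-1\ge0.98m$.

For fixed $U$, both laws of $Y$ are invariant under rotations of $\mathbb R^d$, so they agree given $YY^\top$. By Proposition 4.1, the likelihood ratio of the view is
$$\Lambda=\frac{f_q(A-pp^\top)}{f_q(A)}=(1-S)_+^{\nu/2}e^{\rho/2},\qquad S=p^\top A^{-1}p,\quad\rho=\|p\|^2.$$

We must bound $S$ even though $p$ is chosen adaptively. Let $A_j$ be the leading $j\times j$ block of $A$, and consider
$$M_j=\frac{f_j(A_j+Lp_{\le j}p_{\le j}^\top)}{f_j(A_j)},\qquad M_0=1.$$
Under $\Pr_0$, the last row of $A_j$ has conditional density $f_j(A_j)/f_{j-1}(A_{j-1})$. The vector $p_{\le j}$ is known before this row is drawn. The numerator of $M_j$ is therefore a translate in that row, and its integral is at most $f_{j-1}(A_{j-1}+Lp_{<j}p_{<j}^\top)$. Thus $M_j$ is a supermartingale.

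Except with probability $\delta$, we have $M_q=(1+LS)^{\nu/2}e^{-L\rho/2}\le e^L$. Equivalently,
$$\ln(1+LS)\le x:=L(\rho+2)/\nu.$$
If $a_i\le a$, then $\rho\le\sqrt{m/L}$. Since $m\ge100L$, we get $\rho+2\le1.2\sqrt{m/L}$ and $x\le1.25\sqrt{L/m}\le\frac18$. Using $e^x-1\le x+x^2$,
$$\nu S\le(\rho+2)(1+x)\le\rho+4,\qquad \nu S^2\le(\rho+4)^2/\nu\le1.$$
In particular $S\le\frac12$, so $\ln\Lambda\ge\frac12(\rho-\nu S-\nu S^2)\ge-3$. The lemma follows by a change of measure. ∎

Privacy now limits the weight that the output can give to each example.

**Lemma 4.2.** Let $\sigma,H>0$. Suppose that, on every bounded $G$, the expected squared distance from $y$ to the row span of $G$ is at most $\sigma^2d$, and $\mathbb E\|y\|^2\le H^2$. Then
$$\mathbb E_0\big[\mathbb 1_{\mathcal B}\langle y,r_0\rangle\big]\le C\eta\sigma\sqrt B\,q^{3/4}L^{5/4}+CH\sqrt{BL\delta}.$$

*Proof.* The matrix $Y$ has full row rank almost surely. Write $y=Y^\top\omega+y^\perp$, where $y^\perp$ is orthogonal to all the answers, and let $w=U^\top\omega$. Then $w$ is determined by the view, and $y=G^\top w+y^\perp$.

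Given $X$ and the view, the law of the orthonormal family is invariant under orthogonal maps that fix the answers. One such map negates their orthogonal complement. Hence $\langle y^\perp,r_0\rangle$ and $\langle y^\perp,r_*\rangle$ are conditionally symmetric about zero in both experiments.

Under $\Pr_1$, we have $\langle y,r_*\rangle=\kappa w_i+\langle y^\perp,r_*\rangle$. Symmetry and then privacy give
$$\Pr\nolimits_1[|w_i|>x]\le2\Pr\nolimits_1[|\langle y,r_*\rangle|>\kappa x]\le2e\Pr\nolimits_0[|\langle y,r_*\rangle|>\kappa x]+2\delta.$$
Under $\Pr_0$, condition on $X,r_0,R$ and the coins. Then $y$ is fixed, and $r_*$ is a uniform unit vector in a space of dimension $d-m-1\ge d/2$ orthogonal to the rows of $G^0$. So $\mathbb E_0[\mathbb 1_{\mathcal B}\langle y,r_*\rangle^2]\le2\sigma^2$. By Markov's inequality and Lemma 4.1,
$$\Pr\nolimits_0[|w_i|>x,\ a_i\le a]\le\frac{C\sigma^2a\sqrt{qL}}{x^2}+C\delta.\tag{1}$$

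Round $\max\{a_i,1/B\}$ up to a power of two, $\bar a_i$. There are at most $L$ possible values, and $\sum_i\bar a_i\le4q$. Put $\xi_i=|w_i|/\sqrt{\bar a_i}$. Summing (1) over these values gives
$$\Pr\nolimits_0[\xi_i>x]\le v/x^2+CL\delta,\qquad v=C\sigma^2\sqrt q\,L^{3/2}.$$
Take $x_0=\sqrt{v/\delta}$. Then $\Pr_0[\max_i\xi_i>x_0]\le CBL\delta$. Integrating the tail gives $\mathbb E_0\min\{\xi_i,x_0\}^2\le CLv$.

By symmetry, $W=\mathbb 1_{\mathcal B}\,\eta\sum_iw_i$ is the conditional expectation of $\mathbb 1_{\mathcal B}\langle y,r_0\rangle$ given $X$ and the view. In particular, $\mathbb E_0W^2\le H^2$. The event $\max_i\xi_i>x_0$ therefore contributes at most $CH\sqrt{BL\delta}$ to $\mathbb E_0W$.

On the complementary event, use $|W|\le\eta\sqrt{4q\sum_i\xi_i^2}$. Its contribution is at most $C\eta\sqrt{qBLv}$, as required. ∎

### 4.3 Low dimension

**Lemma 4.3.** If $d\le300q$ and $q<B$, then noise level $\sigma$ requires $\sigma^2\ge cB/(Lq\sqrt d)$.

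*Proof.* Add one query so that $\mathbf 1$ lies in the query span, and call the new number of queries $q$. Scale inputs and outputs by $\sqrt{5dL}$. A standard Gaussian $X\in\mathbb R^{B\times d}$ is then bounded, in these units, except with probability $B\delta\le0.01$. On bounded inputs, the mean squared error is at most $\alpha^2:=5Ld^2\sigma^2$.

Draw $i\in[B]$ uniformly and $z\sim\mathcal N(0,I_d)$, independently of everything else. Compare $G^0=X$ with $G^1=X+\kappa e_iz^\top$. For a large constant $C_4$, take
$$a=C_4q/B,\qquad\kappa^2=1/(C_4a\sqrt d).$$
The error $\Delta=y-G^\top\mathbf 1$ is determined by the view. Put $p=Ue_i$, $b=Y^\top p$ and $t=\kappa^2a_i$. By Proposition 4.1, the likelihood ratio and the law of $z$ under $\Pr_1$, given $i$ and the view, are
$$\Lambda=(1+t)^{-d/2}\exp\Big(\frac{\kappa^2\|b\|^2}{2(1+t)}\Big),\qquad \mathcal N\Big(\frac{\kappa b}{1+t},\frac I{1+t}\Big).\tag{2}$$
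Let $N=\|b\|^2-da_i$. Then $2\ln\Lambda\ge-dt^2-\kappa^2|N|$.

Under $\Pr_0$, the vector $b$ is a sum of fresh standard Gaussians with predictable coefficients $p_j$. Stop before $\sum_jp_j^2$ exceeds $a$, and append one Gaussian step that brings the total variance to $a$. The result has law $\mathcal N(0,aI)$. On $\{a_i\le a\}$, the variable $N$ is the conditional expectation of its centered squared norm. Hence
$$\mathbb E_0[N^2\mathbb 1\{a_i\le a\}]\le2da^2.$$
Since $\Pr_0[a_i>a]\le1/C_4$, we have $\Lambda\ge\frac12$ except with probability $O(1/C_4)$.

Under $\Pr_0$, the average of $\kappa^2\langle\Delta,b\rangle^2$ over $i$ is
$$\kappa^2\|Y\Delta\|^2/B\le\|Y\|^2\|\Delta\|^2/(C_4^2q).$$
Also $\mathbb E_0\|Y\|^2=O(q+d)=O(q)$, because $Y$ is standard Gaussian. For large $C_4$, Markov's inequality shows that the event
$$\Lambda\ge\tfrac12,\qquad\|\Delta\|\le C_4\alpha,\qquad\kappa|\langle\Delta,b\rangle|\le C_4\alpha$$
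has $\Pr_0$-probability at least $0.9$. Its $\Pr_1$-probability is thus at least $0.45$.

Consider the statistic $V=\langle y-X^\top\mathbf 1,z\rangle$. Under $\Pr_1$, it equals $\langle\Delta,z\rangle+\kappa\|z\|^2$. On the event above, (2) gives $|\langle\Delta,z\rangle|\le4C_4\alpha$ with conditional probability at least $0.99$. Also $\|z\|^2\ge cd$ with probability at least $0.99$. Therefore
$$\Pr\nolimits_1[V\ge c\kappa d-4C_4\alpha]\ge0.4.$$
Under $\Pr_0$, the vector $z$ is independent of $\Delta$, so $\Pr_0[V\ge10\alpha]\le0.02$. Privacy gives $\Pr_1[V\ge10\alpha]\le0.02e+\delta<0.4$. It follows that $\alpha\ge c\kappa d$, which is the claim. ∎

### 4.4 Proof of the lower bound

**Theorem 4.1.** Let $\delta\le c_0(BdT)^{-2}$ and $q\ge L$. Every private $q$-pass algorithm with noise level $\sigma$ satisfies
$$\sigma^2\ge c\Big(T+\frac{B}{L^{5/2}\,q\sqrt{\min\{q,d\}}}\Big).$$

*Proof.* The bound $\sigma^2\ge cT$ holds with any number of queries; Appendix A gives the standard argument. For the second term, we may assume $q<B$ and $\sigma^2\le B$. If $d\le300q$, apply Lemma 4.3 to the first step.

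Otherwise, apply Lemma 4.2 with $\eta=\frac12$ and $H^2=4B^2d$. Since $\langle(G^0)^\top\mathbf 1,r_0\rangle=B/2$, the bias condition gives
$$B/3\le\mathbb E_0[\mathbb 1_{\mathcal B}\langle y,r_0\rangle]\le C\sigma\sqrt B\,q^{3/4}L^{5/4}+CB\sqrt{BdL\delta}.$$
The last term is at most $B/6$. Rearranging completes the proof. ∎

**Remark 4.1 (Finite differences).** The second term remains if the algorithm can also evaluate all per-sample losses at finitely many points, provided it must work for all smooth losses with no known smoothness bound.

To see this, choose a smooth, compactly supported, $1$-Lipschitz map $\psi$ that equals the identity near zero. At the initial point $\theta_0$, the losses $\langle g_i,\rho\,\psi((\theta-\theta_0)/\rho)\rangle$ have gradient matrix $G$. Simulate the first step by answering every loss evaluation with zero. This simulation uses only $q$ queries to $G$.

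It differs from the true run only if it evaluates a point $\theta\ne\theta_0$ within $O(\rho)$ of $\theta_0$. That probability tends to zero as $\rho\to0$. Privacy and the second-moment bound pass to the limit, and so does the bias bound by uniform integrability. The one-step lower bound then applies to the simulation.

### 4.5 Effect of the number of passes on optimization

An optimizer need not estimate gradients accurately. Lemma 4.2 constrains it nonetheless.

**Theorem 4.2.** Let $B\ge16$, $\delta\le c_0(Bd)^{-2}$, $L\le q\le B$ and $d\ge Cq^{3/2}L^{5/2}$. Consider an optimizer over the unit ball that is $(1,\delta)$-DP for all linear losses and accesses the data through $q$ backward passes in total. On some batch of $1$-Lipschitz linear losses, its expected excess average loss is at least
$$c\min\Big\{1,\ \frac{\sqrt{d/B}}{q^{3/4}L^{5/4}}\Big\}.$$

*Proof.* Use the losses $-\langle g_i,\theta\rangle$ with gradients from $G^0$. Take $\eta=\min\{\frac12,\,c\sqrt{d/B}\,q^{-3/4}L^{-5/4}\}$ for a small $c$. Lemma 4.2, with $\sigma^2=1/d$ and $H=1$, shows that the output $y$ satisfies $\mathbb E_0[\mathbb 1_{\mathcal B}\langle y,r_0\rangle]\le\frac14$.

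The average of the rows is $\eta r_0+\zeta$, where $\zeta\perp r_0$ and $\mathbb E\|\zeta\|^2=1/(4B)$. The excess loss is at least $\eta-\eta\langle y,r_0\rangle-\|\zeta\|$. Our assumptions give $\eta\ge2/\sqrt B$. The expectation of the excess loss restricted to $\mathcal B$ is therefore at least $\eta(1-\delta)-\eta/4-\eta/4\ge\eta/4$. ∎

Suppose that $d\ge CBL^{5/2}$ and that the usual private rate $\tilde O(\sqrt d/B)$ [BST14] is below a small constant. Reaching that rate by backpropagation alone then takes $\tilde\Omega(B^{2/3})$ passes. Normalizing a single DP-SGD-JL update reaches it with $O(L)$ projections and one backward pass.

## A The bound $\sigma^2\ge cT$

This is the fingerprinting argument of [BUV14, DSS+15], adapted to Definition 2.1. Assume $\sigma^2\le T$.

Let each example list its $T$ gradients, concatenated as $g_i\in\mathbb R^{dT}$, and concatenate the outputs as $y$. Draw $\mu$ uniformly from $[-d^{-1/2},d^{-1/2}]^{dT}$. Given $\mu$, draw all coordinates of all examples independently from $\{\pm d^{-1/2}\}$ so that $\mathbb E[g_i\mid\mu]=\mu$. Let $S=\sum_ig_i$.

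The uniform prior gives $\mathbb E[\mu\mid g_1,\dots,g_B]=S/(B+2)$. The bias condition gives $\mathbb E\langle y,S\rangle\ge TB^2(\frac13-\frac1{10})\ge TB^2/5$. Therefore
$$\sum_i\mathbb E\langle y,g_i-\mu\rangle=\frac2{B+2}\,\mathbb E\langle y,S\rangle\ge\frac{2BT}{15}.$$
So for some $i$, the statistic $Z=\langle y-\sum_{j\ne i}g_j,\ g_i-\mu\rangle$ has mean at least $2T/15$. By Cauchy–Schwarz, $\mathbb EZ^2\le16dT^3$.

Define $Z'$ in the same way, using the output obtained when example $i$ is replaced by zero gradients. Conditional independence gives $\mathbb EZ'^2\le\sigma^2T$. Integrating the privacy inequality,
$$\frac{2T}{15}\le\mathbb E|Z|\le e\,\mathbb E|Z'|+\int_0^\infty\min\Big\{\delta,\frac{\mathbb EZ^2}{x^2}\Big\}dx\le e\sigma\sqrt T+8T\sqrt{\delta dT}.$$
The last term is at most $T/15$, so $\sigma^2\ge cT$. ∎
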